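# The Optimal Disagreement of Shared-Noise Mechanisms on a Finite Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A categorical mechanism turns a distribution and a noise variable into an outcome. When two distributions at total variation distance δ share the noise, Gumbel-max and rejection sampling give different outcomes with probability at most 2δ/(1+δ). This is optimal when the number of outcomes is unlimited. On n outcomes, the best constant in front of δ was known only to lie between 2 − 2/n and 2, for every n ≥ 5. We prove that it is 2 − 2^{−Θ(n)}. We also determine how the optimum depends on δ. For δ = n^{−α}, it is δ(2 − n^{−φ(α)+o(1)}), where φ is an explicit piecewise linear function with infinitely many breakpoints. The standard mechanisms have the optimal second-order exponent exactly when α ≤ 2.

**Keywords:** Correlated Sampling, Categorical Causal Mechanisms, Gumbel-max, Replicability

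## 1 Introduction

Many methods in machine learning sample from two nearby distributions with the same noise and hope to see the same outcome. Examples include counterfactual policy evaluation (Oberst and Sontag, 2019), replicable and private learning (Ghazi et al., 2021; Bun et al., 2023), speculative decoding (Daliri et al., 2024), and parallel sampling (Anari et al., 2024). For instance, in a causal model with a categorical outcome, the disagreement probability is the fraction of individuals whose outcome an intervention changes.

The difficulty is that one mechanism must serve all distributions. A single pair at total variation distance δ can be coupled with disagreement δ, but the standard mechanisms guarantee only 2δ/(1+δ). Bavarian et al. (2020) prove that this is optimal when the alphabet may grow without limit, and leave fixed alphabets open. How much of the factor 2 can be saved when there are only n outcomes?

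Let $c_n$ be the best constant for which one mechanism has disagreement at most $c_n\delta$ on every pair. The best earlier bounds known to us are
$$2-2/n\le c_n\le\min\{2,(n+1)/3\}$$
(see Li and Anantharam, 2019). They do not decide whether $c_n<2$ for any $n\ge5$. In this work, we show that
$$70^{-(n-1)}\le 2-c_n\le(2/3)^{n-2}.$$
Thus the factor 2 can be beaten on every finite alphabet, but only by an exponentially small amount.

A mechanism designed for a given δ can save more. For $\delta=n^{-\alpha}$, we show that the optimal disagreement is $\delta(2-n^{-\varphi(\alpha)+o(1)})$, where
$$\varphi(\alpha)=\min_{u\in\{1,2,\dots\}}\Big(\frac{\alpha-1}{u}+\frac{u+1}{2}\Big).\tag{1}$$
The graph of φ is the polygon through (0,0), (2,2), (4,3), (7,4), (11,5), and so on.

We prove the impossibility results in Section 5, construct two mechanisms in Section 6, and compare the bounds in Section 7.

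## 2 Background

**Notation:** We write $[n]=\{1,\dots,n\}$ and call its elements labels. The letters $p,q$ denote distributions on $[n]$, $\mathbf e_k$ is the point mass at $k$, and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

### 2.1 Mechanisms

A *mechanism* consists of a noise variable $U$ and measurable functions $f(p,\cdot)$ such that $f(p,U)$ has law $p$ for every $p$. We abbreviate $f(p,U)$ to $f(p)$. The *disagreement*
$$d(p,q)=\Pr[f(p)\ne f(q)]$$
satisfies the triangle inequality and is at least $\mathrm{TV}(p,q)$. We study
$$c_n=\inf_f\sup_{p\ne q}\frac{d(p,q)}{\mathrm{TV}(p,q)},\qquad g_n(\delta)=2-\frac1\delta\,\inf_f\sup_{\mathrm{TV}(p,q)\le\delta}d(p,q).$$
We call $g_n(\delta)$ the *optimal saving*. Note that $g_n(\delta)\ge2-c_n$.

One could allow different mechanisms for $p$ and $q$. Passing through the midpoint of a pair shows that the resulting saving lies between $g_n(\delta)$ and $g_n(2\delta)$. We therefore consider a single mechanism.

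### 2.2 Moves

An *ε-move from $l$ to $k$* is a pair $(p,q)$ with $q=p+\varepsilon(\mathbf e_k-\mathbf e_l)$, where $k\ne l$ and $\varepsilon>0$. A disagreement on this move is *stray* if $f(p)\ne l$ and $f(q)\ne k$. The *saving* and the *stray rate* of the move are
$$\gamma(p,q)=2-d(p,q)/\varepsilon,\qquad x(p,q)=\Pr[\text{stray disagreement}]/\varepsilon.$$
Neither changes when the move is reversed. Every move has $\gamma\le1$.

### 2.3 Rejection Sampling

Let $(X,\mu)$ be a finite measure space. A *layout* assigns to every $p$ a measurable map $\ell_p:X\to[n]\cup\{\text{blank}\}$ with $\mu(\ell_p=i)=p_i$ for all $i$. Its mechanism draws independent points from $\mu/\mu(X)$ and returns the label of the first point that is not blank.

The *plain layout* has $X=[n]\times[0,1]$. It gives $(i,z)$ the label $i$ if $z<p_i$ and leaves it blank otherwise. This is the mechanism of Kleinberg and Tardos (2002) and Holenstein (2007). We denote it by $f_0$ and its disagreement by $d_0$. The following calculation is standard (see Angel and Spinka, 2019).

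**Lemma 1.** *Every layout defines a mechanism with $d(p,q)\le\mu(\ell_p\ne\ell_q)$. If $\mathrm{TV}(p,q)=\delta$, then*
$$2\delta-d_0(p,q)=\sum_i|p_i-q_i|\,\frac{\delta+\min(p_i,q_i)}{1+\delta}\ \ge\ \frac12\sum_i|p_i-q_i|\max(p_i,q_i).\tag{2}$$
*In particular, $d_0\le2\delta/(1+\delta)$, and $f_0$ has saving at least $p_k+p_l$ on a move from $l$ to $k$.*

*Proof.* The non-blank set has measure one, so the output has law $p$. Consider the first point that is non-blank for $p$ or for $q$. It is uniform on a set of measure at least one. The outputs agree if its two labels agree, which proves the first claim.

In the plain layout, this set has measure $1+\delta$. Suppose the point is $(i,z)$ with $z$ between $p_i$ and $q_i$. Then one output is $i$, and the other is a fresh sample that equals $i$ with probability $\min(p_i,q_i)$. This gives the equality in (2). The inequality follows from $|p_i-q_i|\le\delta\le1$. On an ε-move, the equality gives saving $(\varepsilon+p_k+p_l)/(1+\varepsilon)\ge p_k+p_l$. ∎

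## 3 Related Work

Shared-noise sampling was developed for sketching (Broder, 1997), rounding (Kleinberg and Tardos, 2002), and parallel repetition (Holenstein, 2007). Bavarian et al. (2020) and Angel and Spinka (2019) study the optimality of $2\delta/(1+\delta)$ with no restriction on the alphabet. Li and Anantharam (2019) study simultaneous couplings for general costs, and $c_n$ is their pairwise coupling ratio for the discrete metric.

Oberst and Sontag (2019) propose Gumbel-max as a causal mechanism, and Lorberbom et al. (2021) learn alternatives to it. Moulton and Jiang (2018) prove that its agreement probabilities are Pareto optimal. This is compatible with our results, which concern the worst pair.

Our impossibility proofs build on the clique example of Kleinberg and Tardos (2002), recalled below. They count non-monochromatic cells in a simplex, as do Mirzakhani and Vondrák (2015) for hypergraph labeling. Our first mechanism groups labels in the manner of nested logit models (McFadden, 1978), with nests that depend on the distribution.

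## 4 Motivation

Consider the $n$ distributions that are uniform on all labels but one. Any two are at distance $1/(n-1)$. They cannot all return the same label, since each label is missing from one of them. Hence at least $n-1$ of the $\binom n2$ pairs disagree, and some pair disagrees with probability at least $2/n$. This proves $c_n\ge2-2/n$.

The bound is exact for $n=2$ and $n=3$, so one might expect it to be exact in general. However, the example uses probabilities of a single size, and the standard mechanisms are weakest when the sizes differ. For instance, on
$$p=(1-\delta,\delta,0),\qquad q=(1-\delta,0,\delta),$$
the plain layout has $d_0/\delta=2/(1+\delta)$, which tends to 2 as $\delta\to0$.

A better mechanism must treat rare labels specially, and this costs something on moves that involve more common labels. We now show that the cost compounds across scales.

## 5 Limits on the Saving

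Each argument in this section involves finitely many distributions. After discarding a null set, we may assume that none of them returns a label of probability zero.

### 5.1 Refining a Move

Fix a mechanism and an integer $M\ge1$. Let $(p,q)$ be an $M\varepsilon$-move from $l$ to $k$. Let $Y$ be a set of $h\ge1$ other labels, each with probability ε under $p$. Define
$$p^i=p+i\varepsilon(\mathbf e_k-\mathbf e_l)\quad(0\le i\le M),$$
$$v^{i,j}=p^i+\varepsilon(\mathbf e_k-\mathbf e_j)\quad(0\le i<M,\ j\in Y\cup\{k,l\}).$$
The $i$-th *cell* consists of the $h+2$ distributions $v^{i,j}$. It contains $v^{i,k}=p^i$ and $v^{i,l}=p^{i+1}$, and any two of its members form an ε-move.

Let $\mathcal P$ be the collection of all $M\binom{h+2}2$ pairs within cells. Let $\mathcal P_Y$ consist of the $M\binom h2$ pairs whose two indices $j$ both lie in $Y$.

**Lemma 2.** *Put $\eta=\Pr[f(p)\in Y,\ f(p)\ne f(q)]/(M\varepsilon)$, so that $\eta\le h/M$. Then*
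$$\sum_{\mathcal P}\gamma\le M(h+1)\big(\gamma(p,q)+\eta\big).\tag{3}$$
*If $h\ge3$, this remains true after adding $\frac13\sum_{\mathcal P_Y}x$ to the left side.*

*Proof.* Fix the noise. Call cell $i$ *active* if $f(p^i)\ne f(p^{i+1})$ or $f(p^i)\in Y$. The number $N$ of active cells satisfies
$$N\ge\sum_{i=0}^{M-1}\mathbf 1[f(p^i)\in Y]+\mathbf 1[f(p)\notin Y,\ f(p)\ne f(q)].$$
Indeed, if the last indicator is one, the first change of label along $p^0,\dots,p^M$ gives an active cell that the sum does not count. Taking expectations,
$$\mathbb EN\ge M\varepsilon\big(h+2-\gamma(p,q)-\eta\big).$$

An active cell is not monochromatic, because $f(v^{i,j})\ne j$ for $j\in Y$. Its number $C_i$ of disagreeing pairs is therefore at least $h+1$. Since
$$\sum_{\mathcal P}\gamma=M(h+2)(h+1)-\frac1\varepsilon\sum_i\mathbb EC_i,$$
we obtain (3).

Now let $h\ge3$, and let $X_i$ count the stray disagreements among the pairs of $\mathcal P_Y$ in cell $i$. It suffices to show that
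$$C_i\ge(h+1)\mathbf 1[i\text{ is active}]+X_i/3.$$
This holds for inactive cells because $C_i\ge X_i$. For an active cell there are two cases.

* Suppose no label occurs more than $h$ times. Then $C_i\ge2h$, so $C_i-(h+1)\ge C_i/3\ge X_i/3$.
* Suppose all members but one have the same label. We claim that $X_i=0$. This is clear if the exception is $p^i$ or $p^{i+1}$. Otherwise, activity forces the common label to be some $j\in Y$, and the exception is $v^{i,j}$. Every disagreeing pair is then a move from $v^{i,j}$ that adds mass to $j$ and ends with label $j$, so none is stray. ∎

### 5.2 Separated Scales, An Impossibility Result

**Theorem 3.** *Let $h,t\ge1$ be integers with $n\ge2+ht$, and put $R=(h+2)/2$. Then $2-c_n\le R^{-t}$. Moreover,*
$$g_n(\delta)\le3R^{-t}\qquad\text{whenever}\qquad\delta\le\tfrac12(h+2)^{-t(t+1)/2}.$$

*Proof.* Fix a mechanism and an integer $L\ge1$. Put $M_s=L(h+2)^s$, and suppose $\delta\le1/(2M_1\cdots M_t)$. Define $\varepsilon_t=\delta$ and $\varepsilon_{s-1}=M_s\varepsilon_s$. Then $\sum_{s=1}^th\varepsilon_s\le\varepsilon_0\le\frac12$.

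Choose disjoint sets $Y_1,\dots,Y_t\subseteq[n]\setminus\{1,2\}$ of size $h$. Give each label of $Y_s$ mass $\varepsilon_s$, and give the remaining mass to label 1. Start with the $\varepsilon_0$-move from label 1 to label 2 at this distribution.

For $s=1,\dots,t$, apply Lemma 2 to the current move with $Y=Y_s$ and $M=M_s$. Replace the move by a pair in $\mathcal P$ of least saving. The masses on $Y_{s+1},\dots,Y_t$ are untouched, so the process can continue. The successive savings satisfy $\gamma_0\le1$ and $\gamma_s\le(\gamma_{s-1}+h/M_s)/R$. Hence
$$R^s\gamma_s\le R^{s-1}\gamma_{s-1}+2^{1-s}/L.$$
The last move has size δ and saving at most $(1+2/L)R^{-t}$. Therefore
$$2-c_n\le g_n(\delta)\le(1+2/L)R^{-t}.$$
The two claims follow by taking $L\to\infty$ and $L=1$, respectively. ∎

### 5.3 A Sharper Bound for Large Alphabets

The estimate $\eta\le h/M$ allows every occurrence of a rare label to be disturbed by the current move. The next lemma shows that this cannot happen in many directions at once, unless stray disagreements are frequent.

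**Lemma 4.** *Let $S$ be a set of $2a$ labels. Choose an $a$-subset $A\subset S$, a label $k\in S\setminus A$, and a label $l\in A$ uniformly. Put $A^{k,l}=(A\setminus\{l\})\cup\{k\}$. Let $F$ be an independent random map from $a$-subsets of $S$ to $[n]$, and define the events*
$$E=\{F(A)\ne F(A^{k,l})\},\qquad E'=E\cap\{F(A)\ne l,\ F(A^{k,l})\ne k\}.$$
*For every $Z\subseteq[n]\setminus S$, every $K\ge2$, and every integer $r\ge1$,*
$$\Pr[E,\ F(A)\in Z]\le\frac{5^rK}{a}\Pr[F(A)\in Z]+K^{-r}\Pr[E]+2\Pr[E'].$$

*Proof.* Fix $F$. For each $A$, let $a\tau(A)$ be the number of pairs $(k,l)$ for which $E$ holds and $F(A)\ne l$. Let $a\xi(A)$ be the number for which $E'$ holds. Call $A^{k,l}$ a *child* of $A$ if $F(A^{k,l})=k$, and let $a\nu(A)$ be the number of children. Then $\tau\le\nu+\xi$.

Fix $A$ and $y\ge2$. Consider two children $B=A^{k,l}$ and $B'=A^{k',l'}$ with $k\ne k'$ and $l\ne l'$. They have different labels and a common neighbor $B^{k',l'}=(B')^{k,l}$. Also, $F(B)=k\ne l'$ and $F(B')=k'\ne l$. So either $(k',l')$ is counted in $a\tau(B)$, or $(k,l)$ is counted in $a\tau(B')$.

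Suppose $m$ children of $A$ have $\tau<2y$. Each shares its $k$ or its $l$ with fewer than $2a$ of them, itself included. Counting the remaining pairs gives
$$m(m-2a)/2\le 2aym,\qquad\text{so}\qquad m\le a(4y+2)\le5ay.$$
Thus $A$ has at least $a(\nu(A)-5y)_+$ children with $\tau\ge2y$.

Any set $B$ is a child of at most $a$ sets, since $k=F(B)$ is determined and $l\in S\setminus B$. Summing over $A$ and then averaging over $F$ gives
$$\mathbb E(\nu-5y)_+\le\Pr[\tau\ge2y].$$
Put $H(y)=\mathbb E(\tau-y)_+$. Markov's inequality and $\tau\le\nu+\xi$ now imply
$$H(5y)\le H(y)/y+\mathbb E\xi.$$
Iterating from $y=K$ yields $H(5^rK)\le K^{-r}\mathbb E\tau+2\mathbb E\xi$.

There are $a^2$ pairs $(k,l)$, so $\mathbb E\tau\le a\Pr[E]$ and $\mathbb E\xi=a\Pr[E']$. Finally, $F(A)\in Z$ implies $F(A)\ne l$, and therefore
$$a\Pr[E,\ F(A)\in Z]=\mathbb E\big[\tau\,\mathbf 1[F(A)\in Z]\big]\le5^rK\Pr[F(A)\in Z]+H(5^rK).\qquad∎$$

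**Theorem 5.** *Fix an integer $u\ge1$ and $\zeta\in(0,1]$, and let $\alpha=1+u(u-1)/2+u\zeta$. As $n\to\infty$, uniformly over $\delta\le n^{-\alpha}$,*
$$g_n(\delta)\le n^{-(u+\zeta)+o(1)}.$$

*Proof.* Take any mechanism and any $g\ge0$ such that $d\le(2-g)\delta$ on all pairs at distance at most δ. It suffices to bound $g$. By the triangle inequality, every move whose size is a multiple of δ has saving at least $g$. All moves below have such sizes.

*Scales.* Put $t=u+1$, $a=\lfloor n/(4t)\rfloor$, and $h=a+1$. Set
$$M_1=h,\qquad M_s=\lfloor n^{s-2+\zeta}\rfloor\quad(2\le s\le t),\qquad\varepsilon_t=\delta,\qquad\varepsilon_{s-1}=M_s\varepsilon_s.$$
The exponents of $M_2,\dots,M_t$ sum to $\alpha-1$. For large $n$, we therefore have $h\ge3$, $\varepsilon_0\le h/n\le\frac13$, and $\sum_{s=1}^th\varepsilon_s\le2\varepsilon_0$.

*Random moves.* Fix disjoint sets $S_1,\dots,S_t\subseteq[n]\setminus\{1,2\}$ of size $2a$. Choose independent uniform $h$-subsets $Y_s\subset S_s$. As before, give each label of $Y_s$ mass $\varepsilon_s$ and give the rest to label 1. Let $(p_0,q_0)$ be the $\varepsilon_0$-move from 1 to 2 at this distribution.

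Given $(p_{s-1},q_{s-1})$, form its cells with $Y=Y_s$ and $M=M_s$. Choose a cell $i$ and an ordered pair of distinct labels $k,l\in Y_s$ uniformly. Set $(p_s,q_s)=(v^{i,k},v^{i,l})$, which is an $\varepsilon_s$-move from $l$ to $k$. All these choices are independent of the noise.

Let $\gamma_s$ and $x_s$ be the expected saving and stray rate of $(p_s,q_s)$. For $s<t$, put
$$\eta_s=\Pr[f(p_s)\in S_{s+1},\ f(p_s)\ne f(q_s)]/\varepsilon_s.$$

*First recursion.* Apply the second form of Lemma 2 and drop the nonnegative savings outside $\mathcal P_Y$. Taking expectations gives
$$\gamma_s+\frac{x_s}3\le\frac{h+1}{\binom h2}(\gamma_{s-1}+\eta_{s-1})\le\frac3a(\gamma_{s-1}+\eta_{s-1}).\tag{4}$$
Here $\gamma_0\le1$ and $\eta_0\le h/M_1=1$.

*Second recursion.* Let $1\le s<t$ and $A=Y_s\setminus\{k\}$. The triple $(A,k,l)$ has the law in Lemma 4. The coordinates of $p_s$ outside $S_s$ are independent of this triple.

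For an $a$-subset $B\subset S_s$, let $F(B)$ be the output on the distribution with those outside coordinates and with mass $\varepsilon_s$ on each label of $B$. Then $F(A)=f(p_s)$ and $F(A^{k,l})=f(q_s)$. Apply Lemma 4 with $Z=S_{s+1}$. Since $\Pr[F(A)\in Z]=h\varepsilon_{s+1}$ and $\Pr[E]\le2\varepsilon_s$, we get
$$\eta_s\le\frac{2\cdot5^rK}{M_{s+1}}+2K^{-r}+2x_s.\tag{5}$$

*Conclusion.* Choose $K=e^{\sqrt{\ln n}}$ and $r=\lceil t\sqrt{\ln n}\,\rceil$. Then $5^rK=n^{o(1)}$ and $K^{-r}\le n^{-t}$. Put $z_s=\gamma_s+2x_s$, which is at most six times the left side of (4). Equations (4) and (5) give
$$z_1\le\frac{36}a,\qquad z_s\le\frac{18}a\Big(z_{s-1}+n^{-(s-2+\zeta)+o(1)}\Big)\quad(2\le s\le t).$$
By induction, $z_s\le n^{-(s-1+\zeta)+o(1)}$. The theorem follows from $g\le\gamma_t\le z_t$. ∎

## 6 A Constructive Approach

Both of our layouts place part of each label's mass in auxiliary boxes. The remaining mass $r_i(p)$ goes in a private column: the point $(i,z)\in[n]\times[0,1]$ has label $i$ if $z<r_i(p)$ and is blank otherwise.

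The *cost* of a region is the measure of its points whose labels differ under $p$ and $q$. The private columns cost $\|r(p)-r(q)\|_1$. By Lemma 1, the total cost bounds $d(p,q)$.

### 6.1 The First Mechanism

The plain layout saves little on a move between two rare labels. We obtain a larger saving by sampling conditionally within groups of rare labels.

**Theorem 6.** *For every $n$, there is a mechanism such that*
$$d(p,q)\le\big(2-70^{-(N-1)}\big)\mathrm{TV}(p,q)$$
*whenever $p$ and $q$ are supported in a common set of $N$ labels.*

*Proof.* Put $\kappa=1/70$. For nonempty $A\subseteq[n]$, let $w_A=\frac12\kappa^{n-|A|}$. Define $m_{[n]}(p)=\frac12$ and, for $A\ne[n]$,
$$m_A(p)=w_A\min\Big\{p(A),\ \big(\min_{i\notin A}p_i-p(A)\big)_+\Big\}.$$
Call $A$ *open* at $p$ if $m_A(p)>0$. When $p(A)>0$, write $p^A$ for the conditional distribution on $A$, and put $\lambda_A=m_A(p)/p(A)\le w_A$.

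The box of $A$ is the product of $[0,1]$ with the noise space of $f_0$. Its point $(z,\omega)$ has label $f_0(p^A,\omega)$ if $z<m_A(p)$ and is blank otherwise.

Every label outside an open set is more likely than every label inside it. So there is at most one open set of each size, and $\sum_A\lambda_A<1$. The remainder
$$r(p)=p-\sum_{A\text{ open}}m_A(p)\,p^A$$
is therefore nonnegative, and the layout is valid.

Any two distributions are joined by moves of total size $\mathrm{TV}(p,q)$ within the union of their supports. It thus suffices to treat an ε-move from $l$ to $k$.

*Sets containing both $k$ and $l$.* For these sets, $p(A)$ and $\lambda_A$ do not change. By Lemma 1, the box costs at most $\lambda_A\varepsilon\big(2-(p_k+p_l)/p(A)\big)$. It also absorbs the part $\lambda_A(q-p)$ of the change in mass, which reduces the cost of the private columns by $2\lambda_A\varepsilon$. The total gain is at least $\varepsilon G$, where
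$$G=\sum_{A\supseteq\{k,l\}}\lambda_A\frac{p_k+p_l}{p(A)}.$$
The value of $G$ is the same at $p$ and at $q$.

*Other sets.* The cost of the box and the $\ell_1$ change in $m_A(p)p^A$ are each at most
$$|m_A(p)-m_A(q)|+\min\{m_A(p),m_A(q)\}\,\|p^A-q^A\|_1,$$
where the second term is read as zero if the minimum is zero. The first term is at most $2w_A\varepsilon$. So is the second, because $\|p^A-q^A\|_1\le2\varepsilon/\max\{p(A),q(A)\}$.

Let $\beta(p)$ be the sum of $w_A$ over the sets that are open at $p$ and do not contain both $k$ and $l$. We have shown that
$$d(p,q)\le\varepsilon\big(2-G+8\beta(p)+8\beta(q)\big).\tag{6}$$

*Comparing the terms.* Renumber the labels so that $p_1\ge\dots\ge p_n$, with the given $N$ labels first. Let $T_t=\{t,\dots,n\}$, $\sigma_t=p(T_t)$, and $w_t=w_{T_t}=\frac12\kappa^{t-1}$. Put $a=\min(k,l)$. Then $a\le N-1$ and $p_a>0$.

Let $t\le a$ be the largest index such that $t=1$ or $p_{t-1}\ge2\sigma_t$. Then $\lambda_{T_t}=w_t$. By maximality, $\sigma_{s-1}\le3\sigma_s$ for $t<s\le a$. Hence
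$$G\ge\frac{w_tp_a}{\sigma_t}\ge\frac{w_tp_a}{3^{a-t}\sigma_a}\ge\frac{w_ap_a}{\sigma_a}.$$

Every set counted in $\beta(p)$ is a tail $T_{a+j}$ with $j\ge1$ and $\sigma_{a+j}<p_{a+j-1}$. For such a tail, $\sigma_a\le(j+1)p_a$. Therefore
$$\beta(p)\le\frac{w_ap_a}{\sigma_a}\sum_{j\ge1}(j+1)\kappa^j\le G\big((70/69)^2-1\big)\le\frac G{32}.$$
The same argument gives $\beta(q)\le G/32$. By (6), the saving is at least
$$\frac G2\ge\frac{\kappa^{a-1}}{4(N-a+1)}\ge\frac{\kappa^{N-2}}8\ge\kappa^{N-1}.\qquad∎$$

### 6.2 The Second Mechanism

When δ is given, we can treat a whole range of probabilities at once. Each label occupies a small share of the space that the labels leave vacant. Moving mass between rare labels does not change the total vacancy, so the other labels keep their total mass.

**Theorem 7.** *Let $u\ge2$ be an integer and $0<\delta\le(4n)^{-(u-1)(u-2)/2}$. Then*
$$g_n(\delta)\ge\frac{2^{1-u}}5\,\delta^{1/u}\,(4n)^{-\frac{(u-1)(u+2)}{2u}}.$$

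*Proof.* Define
$$\theta_1=\delta^{1/u}(4n)^{\frac{(u-1)(u-2)}{2u}}\le1,\qquad b_s=\theta_1(8n)^{-s}\quad(s\ge0),$$
$$\theta_{s+1}=2^{s-1}b_{s-1}\theta_s\quad(1\le s<u).$$
Then $\theta_1\ge\dots\ge\theta_u=\delta$, and the claimed bound equals $b_{u-1}/5$. Sums over $s$ run from 1 to $u-1$ unless indicated. We have
$$\sum_snb_s\Big(1+\frac{\theta_s}{\theta_{s+1}}\Big)=\frac18\sum_s\big(b_{s-1}+2^{1-s}\big)\le\frac12.\tag{7}$$

*The layout.* Put
$$o_s(y)=\min(y,\theta_s),\qquad\psi_s(y)=\min(1,y/\theta_{s+1}),\qquad V_s(p)=\sum_i(\theta_s-p_i)_+\le n\theta_s.$$
Box $s$ is $[n]\times[0,\theta_s]\times[n]\times[0,1]$, with $b_s$ times the product of counting and Lebesgue measures. Its point $(i,z,j,w)$ has label $i$ if $z<p_i$. Otherwise it has label $j$ if $w<\psi_s(p_j)$, and is blank if not. The remaining mass is
$$r_j(p)=p_j-\sum_sb_s\big(n\,o_s(p_j)+V_s(p)\psi_s(p_j)\big),$$
which is nonnegative by (7).

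*The cost.* Fix $p,q$ at distance $\delta'\le\delta$. Write $y_j^-=\min(p_j,q_j)$ and $y_j^+=\max(p_j,q_j)$, and set
$$O_{sj}=o_s(y_j^+)-o_s(y_j^-),\qquad\Psi_{sj}=\psi_s(y_j^+)-\psi_s(y_j^-),$$
$$W_s=\sum_i(\theta_s-y_i^+)_+,\qquad T_s=\max\{V_s(p),V_s(q)\}-W_s,\qquad D_s=|V_s(p)-V_s(q)|.$$
The differences $V_s(p)-W_s$ and $V_s(q)-W_s$ are the sums of $O_{sj}$ over the increasing and the decreasing coordinates, respectively. Thus
$$T_s\ge\max_jO_{sj}\qquad\text{and}\qquad T_s\ge\tfrac12\sum_jO_{sj}.\tag{8}$$

In box $s$, a point with $z<y_i^-$ keeps its label. A point with $z\ge y_i^+$ changes only if $w$ lies between $\psi_s(p_j)$ and $\psi_s(q_j)$. A point with $y_i^-\le z<y_i^+$ keeps the label $i$ if $j=i$ and $w<\psi_s(y_i^-)$. So the box costs at most
$$b_s\sum_j\Big[\big(n-\psi_s(y_j^-)\big)O_{sj}+W_s\Psi_{sj}\Big].$$

To bound $|r_j(q)-r_j(p)|$, replace both $V_s(p)$ and $V_s(q)$ by their maximum $W_s+T_s$. This introduces an error of at most $\sum_sb_sD_s$. After the replacement, $r_j$ is a nondecreasing function of the $j$-th coordinate, by (7). Hence
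$$|r_j(q)-r_j(p)|\le|q_j-p_j|-\sum_sb_s\big[nO_{sj}+(W_s+T_s)\Psi_{sj}\big]+\sum_sb_sD_s.$$
Adding the costs, the disagreement $d_1$ of this layout satisfies
$$d_1(p,q)\le2\delta'-\sum_sb_s\Gamma_s+n\sum_sb_sD_s,\qquad\Gamma_s=\sum_j\big[\psi_s(y_j^-)O_{sj}+T_s\Psi_{sj}\big].\tag{9}$$

*Comparing the terms.* Put $\theta_0=1$ and $\theta_{u+1}=0$. For $0\le s\le u$, let $L_s$ be the sum over $j$ of the lengths of $[y_j^-,y_j^+]\cap[\theta_{s+1},\theta_s]$. Then $L_0+\dots+L_u=2\delta'$.

The first inequality in (8) gives $\Gamma_s\ge\sum_j\psi_s(y_j^+)O_{sj}\ge L_s$. The second, together with $\sum_j\Psi_{u-1,j}=L_u/\delta$, gives $\Gamma_{u-1}\ge L_u^2/(2\delta)$. Therefore
$$\sum_sb_s\Gamma_s\ge\frac12\sum_sb_sL_s+\frac{b_{u-1}L_u^2}{4\delta}.$$

Next, $V_s(p)=n\theta_s-1+\sum_i(p_i-\theta_s)_+$, so $D_s\le L_0+\dots+L_{s-1}$. Since $n\sum_{s'>s}b_{s'}\le b_s/4$,
$$n\sum_sb_sD_s\le\frac14\sum_{s=0}^{u-1}b_sL_s.$$
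Finally, (2) and $b_0=\theta_1$ give $d_0(p,q)\le2\delta'-b_0L_0/2$.

Let a shared fair coin choose between this layout and the plain one. With $b=b_{u-1}$, the resulting mechanism has
$$d(p,q)\le2\delta'-\frac18\sum_{s=0}^{u-1}b_sL_s-\frac{bL_u^2}{8\delta}\le2\delta'-\frac b8\Big(2\delta'-L_u+\frac{L_u^2}\delta\Big)\le2\delta'-\frac b8\Big(2\delta'-\frac\delta4\Big).$$
The right side increases with $\delta'$. At $\delta'=\delta$, it equals $(2-7b/32)\delta\le(2-b/5)\delta$. ∎

## 7 Evaluation of the Bounds

### 7.1 A Fixed Alphabet

**Theorem 8.** *For every $n\ge3$,*
$$70^{-(n-1)}\le2-c_n\le(2/3)^{n-2}.$$
*For every $\delta\le3^{-n^2/2}$, we also have $70^{-(n-1)}\le g_n(\delta)\le3(2/3)^{n-2}$.*

*Proof.* Apply Theorem 6 with $N=n$, and Theorem 3 with $h=1$ and $t=n-2$. ∎

For example, $c_4\ge14/9$, while the example of Section 4 gives $3/2$.

The result also covers top-$k$ sampling, in which each distribution has at most $k$ labels in its support. Theorem 6 applies with $N\le2k$, and Theorem 3 applies on any $k$ labels. The optimal factor is therefore $2-2^{-\Theta(k)}$ for every vocabulary of size at least $k$.

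### 7.2 A Growing Alphabet

**Theorem 9.** *For every fixed $\alpha>0$, as $n\to\infty$,*
$$g_n(n^{-\alpha})=n^{-\varphi(\alpha)+o(1)}.$$

*Proof.* Put $\delta=n^{-\alpha}$. Comparing consecutive terms in (1) shows that $u=1$ attains the minimum when $\alpha\le2$. It also shows that $u\ge2$ attains it when $u(u-1)/2\le\alpha-1\le u(u+1)/2$.

We first bound $g_n$ from below. For $\alpha\le2$, Lemma 1 gives $g_n(\delta)\ge2\delta/(1+\delta)\ge\delta$. For $\alpha>2$, Theorem 7 applies with the minimizing $u$ once $n$ is large. Its exponent is
$$\frac\alpha u+\frac{(u-1)(u+2)}{2u}=\frac{\alpha-1}u+\frac{u+1}2=\varphi(\alpha).$$

We now bound $g_n$ from above. For $\alpha\le1$, Theorem 3 with $t=1$ and $h=\lfloor1/(2\delta)\rfloor-2$ gives $g_n(\delta)=O(\delta)$. For $\alpha>1$, write $\alpha=1+u(u-1)/2+u\zeta$ with $\zeta\in(0,1]$. Then $\varphi(\alpha)=u+\zeta$, and Theorem 5 applies. ∎

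The standard mechanisms have worst-case saving $2\delta/(1+\delta)=n^{-\alpha+o(1)}$. Their exponent is therefore optimal exactly when $\alpha\le2$.

Our last result covers distances between those of Theorems 8 and 9.

**Theorem 10.** *Put $\Lambda=\ln(1/\delta)$. Suppose $n\to\infty$, $\Lambda/\ln n\to\infty$, and $\Lambda\le n^{\rho+o(1)}$ for a fixed $\rho\in[0,2)$. Then*
$$1-\frac\rho2-o(1)\le\frac{\ln(1/g_n(\delta))}{\sqrt{2\Lambda\ln n}}\le1+o(1).$$
*In particular, the ratio tends to one when $\rho=0$.*

*Proof.* Let $u$ be the largest integer allowed in Theorem 7. By maximality, $\delta^{1/u}>(4n)^{-(u-1)/2}$. That theorem then gives $g_n(\delta)\ge(8n)^{-u}/5$.

Let $t$ be the largest integer with $\delta\le\frac12n^{-t(t+1)/2}$, and put $h=\lfloor(n-2)/t\rfloor$. Both $u$ and $t$ equal $(1+o(1))\sqrt{2\Lambda/\ln n}$. Thus $t\le n^{\rho/2+o(1)}$, and $h\ge1$ for large $n$. Since $n/t\le h+2\le n$, Theorem 3 gives $g_n(\delta)\le3(2t/n)^t$. Taking logarithms of the two bounds proves the claim. ∎

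## 8 Concluding Remarks

We showed that the optimal factor for shared-noise sampling on $n$ outcomes is $2-2^{-\Theta(n)}$, and we found the exact exponent of the optimal saving at every inverse-polynomial distance. The hard instances have probabilities on many scales. For practitioners, the results mean that a bounded vocabulary permits very little worst-case improvement over Gumbel-max or rejection sampling at small distances.

We have not determined $c_n$ exactly for $n\ge4$, and the bases $1/70$ and $2/3$ in Theorem 8 do not match. Also, when $\ln(1/\delta)=n^{2-o(1)}$, our bounds on $\ln(1/g_n(\delta))$ can differ by a factor of order $\sqrt{\ln n}$.
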